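# A Short Proof of the Tail Approximation for Scans of a Poisson Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yakir, Xia and Siegmund gave a formula for the false positive rate of a likelihood ratio scan of a marked Poisson process, maximized over location and over smooth nuisance parameters. We give a short proof that its relative error tends to zero. The proof allows any number of nuisance parameters, thresholds that vary with them, non-homogeneous rates and scans of any length. A one-line Fourier estimate replaces the localization theorem used in the original derivation.

## 1. Introduction

A genome scan moves a window along a sequence and reports the places where a local statistic is large. For sequencing reads, a normal approximation is unreliable at the thresholds required, and the false positive rate must come from a large deviation calculation. Zhang, Yakir, Xia and Siegmund (2014), hereafter ZYXS, make this calculation for a marked Poisson process. Their central result is formula (6.6), of which (6.4) is the case without nuisance parameters. They outline a derivation from a measure transformation and a localization theorem (Siegmund, Yakir and Zhang, 2010; Yakir, 2013). That route requires the limit of a local field, its asymptotic independence from the global likelihood, and the expected ratio of its maximum to its sum.

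Without nuisance parameters, complete proofs are known. Chan and Zhang (2007) and Chan (2009) treat a continuously moving window, the latter by a double sum argument. The closest work is Fang and Siegmund (2016), who treat moving sums and also obtain a rate. They use Stein's method, Petrov's large deviation theorem and a conditional limit theorem of Diaconis and Freedman. Their hypotheses exclude non-lattice compound Poisson summands. For purely smooth, nearly Gaussian fields, see Nardi, Siegmund and Yakir (2008).

Our main step is to set aside $n^{2/3}$ of the $n$ observations in a window. This block is too short to affect the maximization over the nuisance parameters. It is nevertheless long enough to smooth away the amount gained by that maximization. No conditioning and no limit theorem for a random field are then needed.

The other ingredients are borrowed. The mixture likelihood ratio identity is used as in Siegmund and Yakir (2000) and Nardi et al. (2008). Counting the last exceedance of a cluster goes back to Newell (1964) and O'Brien (1987), and Fang and Siegmund use its mirror image. Smoothing by an embedded independent sum appears in Penrose and Peres (2011) and Röllin and Ross (2015). Test functions with compactly supported Fourier transforms are classical in local limit theory (Stone, 1965).

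Section 2 states the result. Section 3 gives the moment estimates and Section 4 the proof. Section 5 specializes to Poisson processes, and Section 6 is a brief discussion.

## 2. Models and Scan Statistics

### 2.1. The marked Poisson model

We observe a Poisson process with intensity $\rho(s)\,ds\,F_0(dy)$. The unit of length is the step of the scan, and the window has integer length $n$ (the $\delta$ of ZYXS). Let $g(y;w)$ be a score, with $w$ in a compact box $W\subset\mathbb R^d$. When $d=0$, $W$ is a point of unit mass and determinants equal one. Put
$$\psi(\beta,w)=\int(e^{\beta g}-1)\,dF_0,\qquad \xi=\partial_\beta\psi,\qquad \sigma^2=\partial_\beta^2\psi,\qquad J=\beta\xi-\psi .$$
Let $Z(t,w)$ be the total score of the points in $(t,t+n]$, and let $\Omega_t=\int_t^{t+n}\rho$. Given thresholds $x_w$, define
$$\ell(t,w)=\beta Z(t,w)-\Omega_t\psi(\beta,w),\qquad\text{where }\beta>0\text{ solves }\ \Omega_tJ(\beta,w)=x_w. \tag{2.1}$$
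For constant $\rho$, the formula to be proved is
$$\mathbb P\Big\{\max_{1\le t\le m,\;w\in W}[\ell(t,w)-x_w]\ge0\Big\}\sim
1-\exp\Big\{-m\rho\int_W\frac{e^{-x_w}[\xi(\beta_w)-\xi(0)]\,\nu(w)\,|\det\Sigma(w)|^{1/2}}{(2\pi)^{(d+1)/2}(\rho n)^{1/2}\sigma(\beta_w)}\,dw\Big\}. \tag{2.2}$$
Here $\Sigma$ is an expected negative Hessian and $\nu$ is an overshoot constant, both defined below. For numerical work ZYXS use the value of $\nu$ for a Gaussian random walk. We prove (2.2) with the exact constant and recover the Gaussian version in Section 5.4.

### 2.2. A general framework

The proof uses only independence. Let the data be independent *cells* $i=1,2,\dots$, such as the points in $(i-1,i]$. Let $\theta=(u,w)$ range over a bounded open box $\Theta\subset\mathbb R^{1+d}$. Let $L_i(\theta)$ be a function of cell $i$, of class $C^3$ in $\theta$, with $\mathbb Ee^{L_i(\theta)}=1$. We write $\mathbb E_\theta$ for expectation when the cell is tilted by $e^{L_i(\theta)}$.

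The coordinate $u$ serves only to accommodate a varying rate. Take numbers $u_t$ with $\{u_t\}\times W\subset\Theta$ and $|u_{t+1}-u_t|\le C/n$, and put
$$\ell(t,w)=\sum_{i=t+1}^{t+n}L_i(u_t,w),\qquad X(t,w)=\ell(t,w)-x_w,\qquad M_t=\max_{w\in W}X(t,w).$$
Define $d\mathbb P_{t,w}=e^{\ell(t,w)}d\mathbb P$. Under this measure the cells are still independent, and only those in the window are tilted.

The boxes are fixed. Everything else may depend on $n$, subject to the following uniform bounds. The letters $c,C$ denote positive constants, and $D$ denotes differentiation.

**(A1) Moments.** For $0\le j\le3$ and every $p\ge 1$,
$$\mathbb E|D^jL_i(\theta')|^p+\mathbb E_\theta|D^jL_i(\theta')|^p\le C_p .$$

**(A2) Identifiability.** $\mathbb E_\theta L_i(\theta)\ge c$ and $\mathbb E_\theta[L_i(\theta)-L_i(\theta')]\ge c|w-w'|^2$.

**(A3) Non-lattice.** For every $A$ there is $c_A>0$ such that $|\mathbb E_\theta e^{\mathrm iyL_i(\theta)}|\le e^{-c_Ay^2}$ for $|y|\le A$.

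**(A4) Thresholds.** The first three derivatives of $x_w$ are $O(n)$, and $|\mathbb E_{t,w}X(t,w)|\le C\sqrt n$. With $x_*=\min_Wx_w$, either (a) $|Dx_w|\le C$ on $W$, or (b) $x_w\ge x_*+cn$ on $\partial W$.

Let $\phi$ be the standard normal density. Define
$$s_t^2=\mathbb V\mathrm{ar}_{t,w}X(t,w),\qquad \kappa_t=s_t^{-1}\phi\big(\mathbb E_{t,w}X(t,w)/s_t\big),\qquad \Sigma_t=-\mathbb E_{t,w}[D_w^2X(t,w)].$$
With $\theta=(u_t,w)$ and $1\le h\le n$, put
$$S_j=\sum_{i=t+1}^{t+j}[L_{n+i}(\theta)-L_i(\theta)],\qquad \gamma_{t,h}=\mathbb E_{t,w}\Big(1-\exp\max_{1\le j\le h}S_j\Big)^+,\qquad\gamma_{t,0}=1 .$$
All these quantities are functions of $w$.

**Theorem.** *Assume (A1)–(A4). As $n\to\infty$, uniformly in $m\ge1$,*
$$\mathbb P\Big\{\max_{1\le t\le m}M_t\ge0\Big\}=(1+o(1))(1-e^{-\Lambda}),$$
*where, with $h_t=\min(n,m-t)$,*
$$\Lambda=\sum_{t=1}^m\int_We^{-x_w}\,\frac{|\det\Sigma_t|^{1/2}}{(2\pi)^{d/2}}\,\kappa_t\,\gamma_{t,h_t}\,dw. \tag{2.3}$$

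## 3. Moments

Until Section 4.3 we fix one window, relabel it $t=0$, and consider the $h$ windows that follow it, where $0\le h\le n$. Write $\theta=(u_0,w)$, $\mathbb P_w=\mathbb P_{0,w}$, and drop the subscripts from $s,\kappa,\Sigma,\gamma$. All $O$ and $o$ terms have non-random bounds, uniform in the window, $h$ and $w$. We use the scales
$$K=n^{1/(20(d+1))},\qquad k=\lceil K^3\rceil,\qquad\varepsilon=K^2n^{-1/2},\qquad b=\lceil n^{2/3}\rceil .$$

Let $\mathcal G$ be the event that, for every interval $I\subset\{1,\dots,2n\}$ and $0\le j\le2$,
$$\sup_{\theta'\in\Theta}\Big|\sum_{i\in I}\big[D^jL_i(\theta')-\mathbb E_wD^jL_i(\theta')\big]\Big|\le K|I|^{1/2}. \tag{3.1}$$
Call the sum $F(\theta')$. By (A1) and the Marcinkiewicz–Zygmund inequality, $F(\theta')$ and $DF(\theta')$ have $p$th moments $O(|I|^{p/2})$ for $p\ge2$. For $p>d+1$, Morrey's inequality
$$\sup_\Theta|F|^p\le C\int_\Theta(|F|^p+|DF|^p)$$
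gives the same bound for the supremum. Markov's inequality now yields $\mathbb P_w(\mathcal G^c)=O(n^2K^{-p})$. Hence
$$\mathbb P_w(\mathcal G^c)=O(n^{-N})\quad\text{for every }N. \tag{3.2}$$

By (A2), $\mathbb E_\theta L_i(\theta')$ is largest at $\theta'=\theta$, so its gradient vanishes there. Its Hessian is bounded. Thus on $\mathcal G$, for intervals $I\subset\{1,\dots,n\}$,
$$\Big|\sum_{i\in I}DL_i(\theta')\Big|\le C|I|\varepsilon+K|I|^{1/2}\qquad\text{if }|\theta'-\theta|\le2\varepsilon. \tag{3.3}$$

We shall also need the ratio
$$R=e^{M_0}\Big/\int_We^{X(0,v)}dv .$$
If $H\ge1$ bounds the gradient of $X(0,\cdot)$, then integration within distance $1/H$ of the maximizer gives $R\le CH^d$ (compare Nardi et al., Lemma 4.3). Morrey's inequality and (A1) therefore give
$$\mathbb E_wR^2\le Cn^{2d}. \tag{3.4}$$

### 3.1. The structure of the local field

Call $w$ *relevant* if $x_w\le x_*+K$. Call the set of cells $\mathcal B=\{k+1,\dots,k+b\}$ *the block*. Put
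$$M^*=\max_{1\le t\le h}M_t,\qquad S^*=\max_{1\le t\le\min(h,k)}S_t,\qquad T=\sum_{k<i\le n}L_i(\theta)-x_w .$$
An empty maximum is $-\infty$.

**Lemma 1.** *Let $w$ be relevant. The following hold on $\mathcal G$.*

*(i) If $h\ge1$, then $M^*-M_0=S^*+o(1)$, and $S^*=\max_{1\le t\le h}S_t\ge-CK$.*

*(ii) $M_0=T+V+o(1)$ and $|V|\le CK^3$, where $V$ is a function of the cells outside the block.*

*(iii) If $w$ is farther than $\varepsilon$ from $\partial W$, then the eigenvalues of $\Sigma$ lie in $[cn,Cn]$, and $R=(1+o(1))(2\pi)^{-d/2}(\det\Sigma)^{1/2}$. In case (a) of (A4), $R\le C(n\varepsilon)^d$ wherever $w$ lies.*

*Proof.* For $0\le t\le h$ and $\theta'=(u_t,v)$,
$$\ell(t,v)-\ell(0,w)=-\sum_{i=1}^tL_i(\theta)+\sum_{t<i\le n}[L_i(\theta')-L_i(\theta)]+\sum_{n<i\le n+t}L_i(\theta').$$
By (A2) and Jensen's inequality, the means of the three terms are at most $-ct$, $-c(n-t)|v-w|^2$ and $0$. By (3.1), the terms differ from their means by at most $K\sqrt t$, $K\sqrt n\,|\theta'-\theta|$ and $K\sqrt t$. Moreover $|\theta'-\theta|\le|v-w|+Ct/n$, the box $W$ is bounded, and $x_w-x_v\le K$. Completing squares gives
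$$X(t,v)-X(0,w)\le-c\,(t+n|v-w|^2)+CK^2. \tag{3.5}$$
Let $B=\{v\in W:|v-w|\le\varepsilon\}$. For large $n$, the right side is below $-cK^3$ unless $t\le k$ and $v\in B$. Also $0\le M_0-X(0,w)\le CK^2$, and any maximizer $\hat w$ of $X(0,\cdot)$ satisfies $|\hat w-w|\le CKn^{-1/2}=o(\varepsilon)$.

(i) Let $t\le\min(h,k)$ and $v\in B$. By (3.3), replacing $u_t$ by $u_0$ in the cells common to the two windows costs $O(k\varepsilon)$. The sums over the entering and the leaving cells have gradients $O(k)$ by (3.1), so replacing their parameters by $\theta$ also costs $O(k\varepsilon)$. Since $k\varepsilon\to0$,
$$X(t,v)=X(0,v)+S_t+o(1).$$
Now $S_1\ge-CK$ by (3.1). So (3.5) shows that $M^*$ is attained with $t\le k$ and $v\in B$, which gives the first assertion. For $t>k$ we have $S_t\le-ct+2K\sqrt t<S_1$, which gives the second.

(ii) By (3.3), uniformly for $v\in B$,
$$\Big|\sum_{i\in\mathcal B}[L_i(u_0,v)-L_i(\theta)]\Big|\le Cb\varepsilon^2+K\varepsilon\sqrt b=o(1).$$
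Define $V$ by
$$T+V=\max_{v\in B}\Big\{X(0,v)-\sum_{i\in\mathcal B}[L_i(u_0,v)-L_i(\theta)]\Big\}.$$
The block enters both $T$ and the right side only through the additive term $\sum_{\mathcal B}L_i(\theta)$, so $V$ does not involve it. The right side is $M_0+o(1)$. Finally,
$$V=M_0-X(0,w)+\sum_{i=1}^kL_i(\theta)+o(1)=O(K^3).$$

(iii) By (3.1) and the bounds on third derivatives, $D^2_vX(0,v)=-\Sigma+o(n)$ on $B$, and $\Sigma=O(n)$. For a unit vector $e$, add (3.5) at $t=0$ and $v=w\pm\varepsilon e$. This gives
$$-\varepsilon^2\big(e^\top\Sigma e+o(n)\big)\le-2cn\varepsilon^2+CK^2 .$$
Since $n\varepsilon^2=K^4$, we obtain $e^\top\Sigma e\ge cn$. The gradient vanishes at the interior point $\hat w$, so on $B$
$$X(0,v)-M_0=-\tfrac12(1+o(1))\,(v-\hat w)^\top\Sigma\,(v-\hat w).$$
As $\varepsilon\sqrt n\to\infty$, the integral of $e^{X(0,v)-M_0}$ over $B$ is $(1+o(1))(2\pi)^{d/2}(\det\Sigma)^{-1/2}$. By (3.5), the rest of $W$ contributes $O(e^{-cK^4})$.

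In case (a), (3.3) bounds the gradient on $B$ by $Cn\varepsilon$. Integrating over the points of $W$ within $(n\varepsilon)^{-1}=o(\varepsilon)$ of $\hat w$ gives the last assertion. ∎

## 4. The Probability of Crossing the Threshold

### 4.1. Smoothing by the block

Put $f(y)=e^{-y}1\{y\ge0\}$. Conditions (A1) and (A3) give $s^2\asymp n$, and then (A4) gives $\kappa\asymp n^{-1/2}$.

**Lemma 2.** *Let $\omega\in[0,1]$ be a function of the cells outside $\{k+1,\dots,n\}$, and let $V$ be a function of the cells outside the block. Suppose that $Y=T+V+o(1)$ and $|V|\le CK^3$ on $\mathcal G$. Then*
$$\mathbb E_w[\omega f(Y)]=\kappa\,\mathbb E_w\omega+o(n^{-1/2}).$$

*Proof.* For $|z|\le\eta$,
$$e^{-2\eta}f(y-\eta)\le f(y+z)\le e^{2\eta}f(y+\eta).$$
We can truncate $V$ and absorb the constants $\pm\eta=o(1)$ into it. By (3.2), it then suffices to treat $Y=T+V$ with $|V|\le CK^3$ everywhere.

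There are continuous integrable functions $f_-\le f\le f_+$ that have compactly supported Fourier transforms and make $\int(f_+-f_-)$ arbitrarily small (Graham and Vaaler, 1981). Let $\varphi$ be one of them, and write $\varphi(z)=\int_{-A}^Ae^{\mathrm iyz}\hat\varphi(y)\,dy$.

The block is independent of $\omega$, $V$ and the other summands of $T$. Its characteristic function therefore factors out, and (A3) gives
$$\big|\mathbb E_w[\omega\varphi(T+V)]-\mathbb E_w[\omega\varphi(T)]\big|\le CK^3\int|y|\,e^{-c_Aby^2}dy=O(K^3/b)=o(n^{-1/2}). \tag{4.1}$$

Next, $\omega$ is independent of $T$. Since $k=o(\sqrt n)$, Lyapunov's theorem shows that $[T-\mathbb E_wX(0,w)]/s$ is asymptotically standard normal, along any sequence of windows and parameters. Hence
$$s\,\mathbb E_w\varphi(T)=\int\hat\varphi(y/s)\,\mathbb E_we^{\mathrm iyT/s}\,dy=s\kappa\int\varphi+o(1),$$
because (A3) dominates the integrand by $Ce^{-cy^2}$. To finish, let $\int f_\pm$ tend to $\int f=1$. ∎

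### 4.2. The last exceedance

**Lemma 3.** *Uniformly for $0\le h\le n$,*
$$\mathbb P\{M_0\ge0>M^*\}\sim\int_We^{-x_w}\frac{|\det\Sigma|^{1/2}}{(2\pi)^{d/2}}\,\kappa\gamma\,dw\;\asymp\;n^{(d-1)/2}\int_We^{-x_w}dw. \tag{4.2}$$

*Proof.* Multiply the indicator of the event by $\int e^{X(0,w)}dw\big/\int e^{X(0,v)}dv=1$. Fubini's theorem gives
$$\mathbb P\{M_0\ge0>M^*\}=\int_We^{-x_w}\,\mathbb E_w[R\Psi]\,dw,\qquad\Psi=e^{-M_0}1\{M_0\ge0>M^*\}.$$
For $h=0$ we have $\Psi=f(M_0)$. For $h\ge1$, put $U=\min(0,M^*-M_0)$. Since $M_0+U=\min(M_0,M^*)$,
$$\Psi=f(M_0)-e^Uf(M_0+U). \tag{4.3}$$

Let $w$ be relevant and put $U_0=\min(0,S^*)$. This variable depends only on cells outside $\{k+1,\dots,n\}$. By Lemma 1(i), $U=U_0+o(1)$ and $|U_0|\le CK$ on $\mathcal G$. By Lemma 1(ii), Lemma 2 applies to both terms of (4.3), with the pairs $(1,V)$ and $(e^{U_0},V+U_0)$. Using (3.2) and the second assertion of Lemma 1(i), we get
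$$\mathbb E_w\Psi=\kappa\,(1-\mathbb E_we^{U_0})+o(n^{-1/2})=\kappa\gamma+o(n^{-1/2}). \tag{4.4}$$
For $h=0$ the first term alone gives the same conclusion.

We also have $\gamma\ge c$. Indeed, $S_1$ has a bounded second moment and mean at most $-c_0<0$, so $\mathbb P_w\{S_1\le-c_0/2\}\ge c$ by the Cauchy–Schwarz inequality. The sequence $e^{S_j-S_1}$ is a martingale with mean one, independent of $S_1$. By Doob's inequality it stays below $e^{c_0/4}$ with probability at least $1-e^{-c_0/4}$. When both events occur, $\max_jS_j\le-c_0/4$.

Now let $w$ be relevant and farther than $\varepsilon$ from $\partial W$. Lemma 1(iii) and (4.4), with (3.2) and (3.4) on $\mathcal G^c$, give
$$\mathbb E_w[R\Psi]\sim(2\pi)^{-d/2}(\det\Sigma)^{1/2}\kappa\gamma\asymp n^{(d-1)/2}.$$

It remains to discard the other values of $w$. Put $\mathcal I=\int_We^{-x_w}dw$. Since $Dx_w=O(n)$, we have $\mathcal I\ge cn^{-d}e^{-x_*}$.

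- By (3.4), the irrelevant points contribute $O(n^de^{-x_*-K})$ to each of the three expressions in (4.2).
- Relevant points within $\varepsilon$ of $\partial W$ occur, for large $n$, only in case (a), where $e^{-x_w}\asymp\mathcal I$. By Lemma 1(iii) and (4.4), they contribute $O(\varepsilon K^{2d}n^{(d-1)/2}\mathcal I)$ to each expression.

Both contributions are $o(n^{(d-1)/2}\mathcal I)$, since $\varepsilon K^{2d}=n^{-2/5}$. ∎

### 4.3. Proof of the Theorem

Let $A_t=\{M_t\ge0\}$ for $t\le m$, and $A_t=\emptyset$ for $t>m$. Put
$$A_t'=A_t\setminus\bigcup_{t<j\le t+n}A_j,\qquad q_t=\mathbb P(A_t'),\qquad z_t=\mathbb P\Big(\bigcap_{j\ge t}A_j^c\Big),\qquad p=\max_t\mathbb P(A_t).$$
Lemma 3, with $h=0$ and $h=h_t$, shows that $\mathbb P(A_t)\le Cq_t$ and $\sum_tq_t\sim\Lambda$. It also shows that $np\to0$, because $x_*\ge cn$ by (A2) and (A4).

The difference $z_{t+1}-z_t$ is the probability that $A_t'$ occurs and no $A_j$ with $j>t+n$ occurs. The event $A_t'$ is independent of $(A_j)_{j\ge t+2n}$, and $A_t$ is independent of each $A_j$ with $j>t+n$. Thus
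$$|z_{t+1}-z_t-q_tz_{t+2n}|\le np\,\mathbb P(A_t),\qquad|z_{t+2n}-z_{t+1}|\le2np .$$
It follows that $z_t=(1-q_t)z_{t+1}+O(np)\,q_t$. Iterate from $z_{m+1}=1$, and use the identity $\sum_tq_t\prod_{j<t}(1-q_j)=1-\prod_t(1-q_t)$. The result is
$$1-z_1=(1+O(np))\Big[1-\prod_{t=1}^m(1-q_t)\Big].$$
The product equals $e^{-(1+o(1))\Lambda}$. By concavity, $1-e^{-(1+o(1))\Lambda}\sim1-e^{-\Lambda}$ uniformly in $\Lambda>0$. ∎

## 5. Analysis of the Poisson Scan Statistics

Return to Section 2.1. Let $\rho(\cdot)$ take values in a fixed interval $(\rho_{\min},\rho_{\max})$, with $0<\rho_{\min}<\rho_{\max}<\infty$. Let $W'$ be a compact box containing $W$ in its interior.

Suppose that the first three derivatives of $x_w$ are $O(n)$ on $W'$, and that (a) or (b) of (A4) holds. Suppose that the root $\beta(u,w)$ of $nuJ(\beta,w)=x_w$ lies in a fixed bounded interval $(\beta_0,\beta_1)$, with $\beta_0>0$, for all $u\in(\rho_{\min},\rho_{\max})$ and $w\in W'$. After a change of the unit of length, this is the regime of Section 5 of ZYXS: a high rate, a threshold proportional to it, and a step inversely proportional to it.

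We impose the following regularity conditions on $[\beta_0,\beta_1]\times W'$.

**(B1)** The score is $C^3$ in $w$. With $G=\max_{0\le j\le3}\sup_w|D^j_wg|$, the integral $\int(1+G)^p(1+\sup_we^{\beta_1g})\,dF_0$ is finite for every $p$.

**(B2)** Distinct pairs $(\beta,w)$ give distinct elements $\beta g$ of $L^2(F_0)$. The score and its $d$ first partial derivatives are linearly independent in that space.

**(B3)** Under $F_0$, the score is not concentrated on the integer multiples of any number.

### 5.1. Non-homogeneous processes

**Corollary 1.** *Under these conditions, the Theorem holds for the statistic (2.1).*

*Proof.* Let $Z_i(w)$ be the total score in $(i-1,i]$, and let $\rho_i=\int_{i-1}^i\rho$. Take $u_t=\Omega_t/n$ and
$$L_i(u,w)=\beta Z_i(w)-\rho_i\psi(\beta,w),\qquad\beta=\beta(u,w).$$
Tilting multiplies the intensity in the cell by $e^\chi$, where $\chi=\beta g$. Hence $\mathbb E_\theta L_i(\theta)=\rho_iJ\ge c$ and $\mathbb E_{t,w}X(t,w)=0$.

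Since $\partial_\beta J=\beta\sigma^2\ge c$, the function $\beta(u,w)$ has three bounded derivatives. By (B1), the Poisson sum of $G$ over a cell has bounded cumulants, tilted or not. This gives (A1).

With $\chi'$ corresponding to $\theta'$,
$$\mathbb E_\theta[L_i(\theta)-L_i(\theta')]=\rho_i\int e^\chi\big[e^{\chi'-\chi}-1-(\chi'-\chi)\big]\,dF_0. \tag{5.1}$$
By (B2), the integral is positive unless $(\beta',w')=(\beta,w)$. At that point its Hessian in $(\beta',w')$ is $\int D\chi\,D\chi^\top e^\chi dF_0$, which is positive definite. Compactness gives (A2). Finally,
$$-\log|\mathbb E_\theta e^{\mathrm iyL_i(\theta)}|=\rho_i\int(1-\cos y\chi)\,e^\chi\,dF_0. \tag{5.2}$$
After division by $y^2$, the integral extends continuously to $y=0$, and it is positive by (B3). Compactness gives (A3). ∎

### 5.2. Homogeneous processes

For constant $\rho$, $S_j$ is a random walk, which we continue indefinitely. Its drift is $-\mu$, where
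$$\mu=\beta\rho\,[\xi(\beta)-\xi(0)].$$
Let $\nu(w)$ be the limit of $\mathbb E\exp(-\text{excess})$ when $-S_j$ first crosses a level that tends to infinity.

**Corollary 2.** *For constant $\rho$, (2.2) holds as $m,n\to\infty$ in any manner.*

*Proof.* Write $\gamma_h$ for $\gamma_{t,h}$. Markov's inequality with fourth moments gives
$$0\le\gamma_h-\gamma_\infty\le\sum_{j>h}\mathbb P_w\{S_j>S_1\}\le C/h\qquad(h\ge1). \tag{5.3}$$
Since $\gamma_\infty\ge c$, it follows that $\sum_t\gamma_{h_t}\sim m\gamma_\infty$ uniformly in $w$.

For a non-arithmetic walk $(-S_j)$ with drift $\mu\in(0,\infty)$, the excess converges in law to the density $\mu^{-1}\mathbb P\{\min_{j\ge1}(-S_j)>y\}$ on $y>0$ (Woodroofe, 1982, Chapter 2). Our walk is non-arithmetic by (A3). Integrating this density against $e^{-y}$ gives $\gamma_\infty=\mu\nu$. Substitute this and $\kappa=[2\pi\rho n\beta^2\sigma^2(\beta)]^{-1/2}$ into (2.3). ∎

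*Remark 1.* The two special cases of ZYXS correspond to (a) and (b). One is a constant threshold for $\ell$. The other is a constant threshold for $Z$, with the information $J$ minimized inside $W$. Some boundary condition is necessary. If $d=1$ and $x_w$ has slope of order $n$ throughout $W$, the exponent in (2.2) is of smaller order than the exponent for a scan at one endpoint alone.

*Remark 2.* Suppose the rate equals $\rho_-$ on $(t,t+j]$ and $\rho_+$ on $(t+n,t+n+j]$, where $j\le h_t$. The same argument gives $\gamma_{t,h_t}=\mu\nu+O(1/j)$, with
$$\mu=\beta[\rho_-\xi(\beta)-\rho_+\xi(0)]+(\rho_+-\rho_-)\psi .$$
The bracket is the factor given in Section 6.4 of ZYXS. The additional term comes from the change in the centering $\Omega_t\psi$.

### 5.3. The mixture alternative

Here $F_0$ is standard normal and
$$g=\log\big(1-r+re^{ay-a^2/2}\big).$$
The shift $a>0$ and the proportion $r\in(0,1)$ are fixed or range over compact intervals. Negative shifts are symmetric.

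The derivatives of $g$ grow at most polynomially in $y$, and $g\le C(1+|y|)$, so (B1) holds. Since $g$ is strictly increasing in $y$, (B3) holds.

As $y\to-\infty$, $\beta g$ approaches $\beta\log(1-r)$ at the exact rate $e^{ay}$. As $y\to\infty$, $\beta g\sim\beta ay$. So $\beta g$ determines $a$, then $\beta$, then $r$.

For linear independence, note that as $y\to-\infty$, $\partial_ag$ has exact order $ye^{ay}$, while $g$ and $\partial_rg$ are constants plus $O(e^{ay})$. A vanishing linear combination therefore cannot involve $\partial_ag$. Since $g$ is unbounded and $\partial_rg$ is bounded and nonzero, the combination is trivial. This proves (B2).

### 5.4. The Gaussian overshoot function

Let $\nu_G(y)$ be the overshoot constant for normal steps with mean $y^2/2$ and variance $y^2$ (Siegmund, 1985). ZYXS replace $\nu(w)$ by
$$\nu_G\Big(\frac{2\rho^{1/2}[\xi(\beta)-\xi(0)]}{[\sigma^2(\beta)+\sigma^2(0)]^{1/2}}\Big). \tag{5.4}$$
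The argument is twice the drift divided by the standard deviation of a step. We read the plus sign printed in the numerator of their (6.4) as a misprint.

For fixed $\beta$ this replacement is a numerical convenience. It becomes asymptotically exact when the steps become normal. To see this, take the mixture score and let $\rho\to\infty$ with $n$, keeping $x_w\asymp n$ and the derivative and boundary conditions on $x_w$. Then $\beta=\lambda\rho^{-1/2}$, where $\lambda\asymp1$ has bounded derivatives in $w$, and
$$L_i=\lambda\rho^{-1/2}[Z_i-\rho\xi(0)]-\rho[\psi-\beta\xi(0)].$$
The first term and its derivatives have bounded cumulants, tilted or not. The second is smooth in $(\lambda,w,\rho^{-1/2})$ up to $\rho^{-1/2}=0$. So (A1) holds.

The expressions (5.1) and (5.2) also extend smoothly to $\rho^{-1/2}=0$, with values $\frac12\int(\lambda g-\lambda'g')^2dF_0$ and $\frac12y^2\lambda^2\sigma^2(0)$. The compactness arguments for (A2) and (A3) therefore still apply, and (2.2) holds. The steps of $S_j$ are asymptotically $N(-\mu,2\mu)$, and (5.3) allows passage to the limit in $\gamma_\infty$. Hence $\nu(w)$ is asymptotic to (5.4), uniformly in $w$.

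## 6. Summary and Discussion

Identity (4.3) reduces the probability of a last exceedance to two expectations of the same form. Estimate (4.1) removes the effect of the maximization from both. What remains is a sum of independent real variables, for which the central limit theorem suffices. The Poisson form comes from a linear recursion, and renewal theory serves only to rewrite $\gamma_\infty$ as $\mu\nu$.

The Theorem does not require Poisson cells, so it also applies to overdispersed models that satisfy (A1)–(A4). As in formulas (6.4) and (6.6) of ZYXS, the window moves in discrete steps and the scores are non-lattice. We have not treated their further applications to read pairs, where the window depends on the mark, and we have not sought a rate of convergence.
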